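# An Entropy Formula for the Integer Approximation Error of Almost Every Smooth Control System

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how closely integer controls on an equidistant grid with $N$ intervals can reach a terminal state of the relaxed system. Rounding guarantees an error of order $1/N$. Take any smooth nonlinear system with $n$ states, and add almost any member of a family of arbitrarily small analytic forcing terms. We prove that the error at almost every reachable target $z$ is then $\exp(-N S(z)/n+o(N))$. Here $S(z)>0$ is the supremum of the Shannon entropy over all relaxed controls that reach $z$. No smooth system has a better exponent on a set of targets of positive measure.

For the same perturbed systems, we obtain exponential error bounds that are uniform near the target of any regular relaxed control. We also determine the exponential growth rate of the number of nearly feasible integer controls. Finally, for almost every target, relaxed problems with an entropy constraint enclose the limiting optimal values under exponentially small terminal tolerances. The results are asymptotic and do not provide an algorithm that is polynomial in $N$.

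## 1 Introduction

We study mixed-integer optimal control problems in which one of $m\ge2$ modes is active at each time. After outer convexification [18] the task is

$$\min_{x,\omega}\ \Phi(x(1)) \tag{1a}$$

subject to the $n$-dimensional system

$$\dot x(t)=\sum_{i=1}^m\omega_i(t)f_i(t,x(t)),\qquad x(0)=x_0,\qquad t\in[0,1], \tag{1b}$$

the integrality condition

$$\omega(t)\in\{0,1\}^m,\qquad \sum_{i=1}^m\omega_i(t)=1, \tag{1c}$$

and terminal and path constraints

$$g(x(1))=z\in\mathbb R^d,\qquad c(x(t))\ge0. \tag{1d}$$

Continuous controls, if present, are fixed smooth functions and are included in the $f_i$. We assume that the $f_i$ are $C^\infty$ on $[-1,2]\times\mathbb R^n$ and bounded together with each derivative. A cutoff achieves boundedness whenever all trajectories under consideration stay in a bounded set. The map $g$ is $C^\infty$ with surjective derivative everywhere, and $\Phi,c$ are continuous. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure.

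A *relaxed control* is a measurable $\alpha:[0,1]\to[0,1]^m$ with $\sum_i\alpha_i=1$. Its trajectory is $x_\alpha$, and we put $G(\alpha)=g(x_\alpha(1))$. Neighborhoods in the set $\mathcal A$ of relaxed controls refer to the norm

$$\|\alpha\|_*=\max_{i,t}\Big|\int_0^t\alpha_i\Big|.$$

This norm induces the weak-$*$ topology on $\mathcal A$, so $\mathcal A$ is compact. We call $\alpha$ *regular* if its components are bounded below by a positive constant and the derivative $DG(\alpha)$ maps $\{\beta:\sum_i\beta_i=0\}$ onto $\mathbb R^d$. The *entropy* of $\alpha$ is

$$H(\alpha)=-\int_0^1\sum_{i=1}^m\alpha_i(t)\log\alpha_i(t)\,dt .$$

Finally, $\Omega_N$ is the set of controls (1c) that are constant on each interval $[k/N,(k+1)/N)$.

**Error estimates in the literature.** Sager, Bock, and Diehl [18, Theorem 2] proved that

$$\max_t|x_\alpha(t)-x_\beta(t)|\le C\|\alpha-\beta\|_*\qquad(\alpha,\beta\in\mathcal A). \tag{2}$$

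They also showed that Sum Up Rounding produces $\omega\in\Omega_N$ with $\|\omega-\alpha\|_*=O(1/N)$. Hence every relaxed terminal state is reached up to $O(1/N)$. See [16] for switched linear systems, and [10, 19] for sharp constants and optimal rounding in this norm.

The order cannot be improved for all systems. For $\dot x=v\in\{0,1\}$ the terminal states lie in a lattice, and lattices occur in other quantized systems as well [4]. On the other hand, there are $m^N$ integer controls, and (2) takes no account of cancellation at the final time. This leaves open how large the error of a typical system really is.

**Contribution.** To give "typical" a meaning, fix any $\sigma>0$ and replace $f_i$ by

$$f_i^\xi(t,x)=f_i(t,x)+\sigma\sum_{k=0}^\infty\xi_{ik}\frac{t^k}{k!},\qquad \xi_{ik}\in[-1,1]^n. \tag{3}$$

The coefficients are independent and uniformly distributed. They are chosen once and do not depend on $N$. Since $f$ is arbitrary, this is the notion of "almost every" known as prevalence [8]. From now on all trajectories refer to $f^\xi$, and we write $G(\alpha,\xi)$ when the dependence on $\xi$ matters.

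For almost every $\xi$ and almost every terminal state $z$ of the relaxed system, we prove

$$\lim_{N\to\infty}-\frac1N\log\ \min_{\omega\in\Omega_N}|x_\omega(1)-z|\;=\;\frac1n\,\sup\{H(\alpha):x_\alpha(1)=z\}\;>\;0. \tag{4}$$

Thus a tolerance $\epsilon$ requires a number of intervals proportional to $\log(1/\epsilon)$, and the relaxed system determines the exact factor.

Behind (4) is a local statement. For almost every $\xi$, every regular $\alpha$ can be rounded so that the $d$ terminal conditions hold up to $e^{-\kappa N}$, whenever $d\kappa<H(\alpha)$ and $N$ is large. For almost every target, this is impossible near $\alpha$ when $d\kappa>H(\alpha)$. Fractional values of the relaxed control, usually regarded as the source of the rounding error, therefore measure the precision that is available.

**Related work in quantization and probability.** Exponential accuracy of binary inputs is known for low-pass filters, on time horizons that grow with the accuracy [7]. Krahmer and Ward [11] bound the possible exponent there by an entropy. Our Theorem 1 is a counting argument of the same kind.

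For sums of independent random numbers, exponential accuracy goes back to [9, 13]. An entropy threshold is discussed in [20], and [1] treats random vectors. These results concern additive problems with one independent random quantity per decision. In (1b), nonlinear flows are composed. Moreover, only $o(N)$ coefficients of (3) are visible at precision $e^{-\kappa N}$, and each acts on the whole horizon.

We borrow four ideas:

- Peres and Schlag [15] combine parameter dependence with a decomposition into scales.
- Borwein, Erdélyi, and Kós [6] use polynomials of square-root degree to detect the first nonzero entry of a sequence.
- Borgs, Chayes, Mertens, and Nair [5] organize higher moments in number partitioning by rank.
- Cone conditions give density estimates in Carnot–Carathéodory geometry, see for example [3].

**Outline of the paper.** Section 2 shows that entropy limits the accuracy. In Section 3 we show that a binary control can be recovered from its sensitivity to few coefficients of (3). Section 4 deduces that the distribution of terminal values has almost no fine structure, and Section 5 turns this into the approximation theorem. Section 6 proves (4) and returns to problem (1). An example and conclusions follow.

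## 2 Counting binary controls

For $U\subset\mathcal A$, $z\in\mathbb R^d$, and $\kappa>0$, define

$$M_N(U,z,\kappa)=\#\{\omega\in\Omega_N\cap U:\ |G(\omega)-z|\le e^{-\kappa N}\}.$$

**Theorem 1** *Fix any $\xi$. For almost every $z\in\mathbb R^d$ the following holds. Given $\alpha\in\mathcal A$, $\gamma>H(\alpha)$, and $\kappa>0$, there is a neighborhood $U$ of $\alpha$ with*

$$M_N(U,z,\kappa)\le e^{(\gamma-d\kappa)N}\qquad\text{for all large }N. \tag{5}$$

*In particular, if $d\kappa>H(\alpha)$, then $M_N(U,z,\kappa)=0$ for a suitable $U$ and all large $N$.*

**Proof.** Let $\hat\alpha$ be a continuous, piecewise linear relaxed control with positive components and rational data. Let $\gamma',\kappa'>0$ be rational. The set

$$U=\Big\{\beta\in\mathcal A:\ -\int_0^1\sum_i\beta_i\log\hat\alpha_i\,dt<\gamma'\Big\}$$

is open. Draw the modes on the grid intervals independently, with probabilities $\hat\alpha(k/N)$. Every element of $\Omega_N\cap U$ has probability at least $e^{-\gamma'N}/C$, so there are at most $Ce^{\gamma'N}$ of them. Therefore

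$$\int_{\mathbb R^d}M_N(U,z,\kappa')\,dz\le C'e^{(\gamma'-d\kappa')N}.$$

By Markov's inequality and the Borel–Cantelli lemma, almost every $z$ satisfies $M_N(U,z,\kappa')\le N^2e^{(\gamma'-d\kappa')N}$ for large $N$. One null set serves for all of the countably many choices of $\hat\alpha,\gamma',\kappa'$.

Given $\alpha,\gamma,\kappa$, choose $\gamma'>H(\alpha)$ and $\kappa'<\kappa$ with $\gamma'-d\kappa'<\gamma-d\kappa$. For $\hat\alpha_i=(1-\epsilon)\alpha_i+\epsilon/m$ we have

$$-\int_0^1\sum_i\alpha_i\log\hat\alpha_i\,dt\le H(\alpha)-\log(1-\epsilon).$$

Take $\epsilon$ small, and approximate this $\hat\alpha$ in $L^1$ by a member of our countable family with components at least $\epsilon/(2m)$. Then $\alpha\in U$, and (5) follows. ■

## 3 Separating binary controls by their sensitivities

Fix $0<\tau\le1/8$. For large $N$, group the grid intervals into consecutive blocks $I_1,\dots,I_J$, numbered *backwards* from $t=1$. Block $I_l$ consists of $\lceil\tau Nl^{-3/2}\rceil$ intervals. Since $\sum_l l^{-3/2}<3$, all blocks with more than one interval lie in $[1-3\tau,1]$. Moreover,

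$$\tau l^{-3/2}\le|I_l|\le\tau l^{-3/2}+\frac1N\le2\tau,\qquad J\ge \frac N2. \tag{6}$$

We identify a *word* $w\in\{1,\dots,m\}^J$ with the control in $\Omega_N$ that uses mode $w_l$ on $I_l$.

With a small scale $\rho=e^{-s}$ we associate the numbers

$$j=\min\{J,\lfloor s^{9/8}\rfloor\},\qquad K=\lceil s^{7/8}\rceil,\qquad D=mn(K+1),\qquad \Delta=\exp(-s^{9/10}). \tag{7}$$

We will recover $j$ letters of a word from the sensitivities to the $D$ coefficients of degree at most $K$, known up to $\Delta$. Any fixed power of $D$ or $\Delta^{-1}$ is $\rho^{-o(1)}$ as $s\to\infty$.

Fix coefficients $\xi^0$ with entries in $[-2,2]$. For a word $w$ with control $\omega$, and for $x,p\in\mathbb R^n$, solve backwards in time

$$\dot y=\sum_i\omega_if_i^{\xi^0}(t,y),\quad y(1)=x,\qquad
\dot\lambda=-\sum_i\omega_iD_xf_i(t,y)^T\lambda,\quad\lambda(1)=p. \tag{8}$$

Define $\Gamma(w,x,p)\in\mathbb R^D$ by its components

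$$\Gamma_{ik}=\frac\sigma{k!}\int_0^1\omega_i(t)\,t^k\lambda(t)\,dt\in\mathbb R^n,\qquad 1\le i\le m,\quad 0\le k\le K.$$

By the adjoint formula, the gradient with respect to these $D$ coefficients is

$$\nabla_\xi\big(\zeta\cdot G(w,\xi)\big)\big|_{\xi=\xi^0}=\Gamma\big(w,x,Dg(x)^T\zeta\big), \tag{9}$$

where $x$ is the terminal state of $w$ under $\xi^0$.

Choose a closed ball that contains the terminal states for all controls and all $\xi^0$. Let $\mathcal C$ be the set of pairs $(x,Dg(x)^T\zeta)$ with $x$ in this ball and $1/2\le|\zeta|\le2$. It is compact, and $p\ne0$ on $\mathcal C$. By Gronwall's lemma, $\Gamma(w,\cdot,\cdot)$ is bounded and Lipschitz on $\mathcal C$, uniformly in $N,w,K,\xi^0$.

**Lemma 2** *There are $c_0,C_0>0$, depending only on the system, $g$, and $\sigma$, such that the following holds for all sufficiently large $s$. For each $l\le j$ and each mode $i$ there is a linear map $\Lambda_{li}:\mathbb R^D\to\mathbb R^n$ of norm at most $\Delta^{-1/2}$ with*

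$$\big|\Lambda_{li}\Gamma(w,x,p)-\mathbf 1_{\{w_l=i\}}\,u-v\big|\le C_0|I_l| \tag{10}$$

*for all words $w$ and all $(x,p)\in\mathcal C$. The vectors $u,v$ depend on $w$ only through $w_1,\dots,w_{l-1}$, and $|u|\ge c_0$.*

**Proof.** Let $t_-<t_+$ be the end points of $I_l$, and put $\ell=|I_l|$. With the Chebyshev polynomial $T_K$ define

$$P(t)=\frac{T_K(1+t-t_-)}{Z},\qquad Z=\int_{I_l}T_K(1+t-t_-)\,dt.$$

For $y\ge1$ we have $T_K(y)\ge\frac12(y+\sqrt{y^2-1})^K$. Integration over the right half of $I_l$ gives $Z\ge\frac\ell4(1+\sqrt\ell)^K$. By (6) and (7),

$$K\sqrt\ell\ge\sqrt\tau\,s^{1/32},\qquad \log(1/\ell)=O(\log s).$$

Hence $Z\ge1/\ell$ for large $s$. It follows that $|P|\le\ell$ on $[0,t_-]$, while $P$ is a probability density on $I_l$.

Write $P=\sum_kP_kt^k$. The roots of $T_K$ lie in $[-1,1]$ and its leading coefficient is $2^{K-1}$, so $\sum_k|P_k|\le6^K$. Put

$$\Lambda_{li}\Gamma=\sigma^{-1}\sum_{k=0}^K k!\,P_k\,\Gamma_{ik}.$$

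The norm of this map is at most $6^KK!/\sigma$, which is below $\Delta^{-1/2}$ for large $s$. Furthermore,

$$\Lambda_{li}\Gamma(w,x,p)=\int_0^1\omega_iP\lambda\,dt.$$

Let $u=\lambda(t_+)$, and let $v$ be the part of this integral over $[t_+,1]$. Since (8) is solved backwards, both vectors involve only the letters $w_1,\dots,w_{l-1}$. The function $\lambda$ is uniformly bounded, Lipschitz, and bounded away from zero. Thus the integral over $I_l$ is $\mathbf 1_{\{w_l=i\}}u+O(\ell)$, and the integral over $[0,t_-]$ is $O(\ell)$. ■

From now on let $\tau\le\tau_0:=\min\{1/8,\,c_0/(8C_0)\}$. Suppose that $w$ and $w'$ first differ at an index $l\le j$. Applying (10) to both words with $i=w_l$ yields

$$|\Gamma(w,x,p)-\Gamma(w',x,p)|\ge\tfrac12c_0\Delta^{1/2}. \tag{11}$$

We apply these estimates to random words. Fix $\underline\alpha>0$ and numbers $\kappa,\gamma$ with $0<d\kappa<\gamma$.

**Definition 3** *A nonnegative measure $\nu$ on words is admissible if both of the following hold.*

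1. *Every word has mass at most $e^{-\gamma N}$.*
2. *The measure is dominated by the law of independent letters, each of which takes every value with probability at least $\underline\alpha$.*

In the rest of this section and in the next, we assume $\rho\ge e^{-\kappa N}$, that is, $N\ge s/\kappa$. The notation $o(1)$ refers to $s\to\infty$. It is uniform in $N$, $\nu$, and $\xi^0$, but may depend on the fixed parameters and on the integer $q$ below.

**Lemma 4** *There are numbers $b_q$, with $b_q\to\infty$ as $q\to\infty$, such that the following holds for every sufficiently large fixed $q$ and every admissible $\nu$.*

*(a) Let $V\subset\mathbb R^D$ be a subspace of dimension at most $dq$. The words for which $\operatorname{dist}(\Gamma(w,x,p),V)\le\Delta$ for some $(x,p)\in\mathcal C$ have total mass at most $\rho^{\gamma/\kappa-o(1)}$, uniformly in $V$.*

*(b) Call a tuple $(w^1,\dots,w^q)$ resonant if*

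$$\Big|\sum_{a=1}^q\Gamma(w^a,x_a,p_a)\Big|\le\Delta$$

*for some points $(x_a,p_a)\in\mathcal C$. The resonant tuples have $\nu^{\otimes q}$-mass at most $\rho^{b_q-o(1)}$.*

**Proof.** (a) Take $\Delta$-nets of $\mathcal C$ and of a sufficiently large fixed ball in $V$. They have $\rho^{-o(1)}$ elements. Each word in question satisfies $|\Gamma(w,x,p)-v|\le C\Delta$ for some net points $(x,p)$ and $v$. By (11), all words that belong to the same net points share their first $j$ letters.

If $j=J$, these words have mass at most $e^{-\gamma N}\le\rho^{\gamma/\kappa}$. Otherwise $j=\lfloor s^{9/8}\rfloor$, and their mass is at most $(1-\underline\alpha)^j\le\rho^{\gamma/\kappa}$ for large $s$. Summing over the net points proves (a).

(b) We again pass to a net, at the cost of a factor $\rho^{-o(1)}$. It then suffices to fix the points $(x_a,p_a)$ and to bound the probability of

$$\Big|\sum_a\Gamma(w^a,x_a,p_a)\Big|\le Cq\Delta$$

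under the dominating product law. Apply $\Lambda_{l1}$ for $j/2<l\le j$. For these $l$ we have $|I_l|=o(1)$ by (6). Thus, for large $s$, the event implies

$$\Big|\sum_{a=1}^q\big(\mathbf 1_{\{w_l^a=1\}}u_{al}+v_{al}\big)\Big|\le1\qquad\text{for all }j/2<l\le j. \tag{12}$$

Here $|u_{al}|\ge c_0$, and $u_{al},v_{al}$ are determined by the letters with index below $l$.

Condition on those letters. In some coordinate, at least $q/n$ of the vectors $u_{al}$ have absolute value at least $c_0/\sqrt n$. The indicators in (12) are independent, with means in $[\underline\alpha,1-\underline\alpha]$.

We now use the Kolmogorov–Rogozin inequality [17]. Suppose that each of $k$ independent real random variables puts mass at most $1-\underline\alpha$ on every interval of length $\ell_0$. The inequality states that their sum puts mass at most $C(\underline\alpha,\ell_0)/\sqrt k$ on every interval of length $2$. Hence the $l$-th condition in (12) has conditional probability at most $C_1/\sqrt q$, with $C_1$ independent of $q$.

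Let $q>C_1^2$. By successive conditioning, (12) has probability at most $(C_1/\sqrt q)^{j/2}$. Since $J\ge N/2$, we have $j\ge s/(2\kappa)$ for large $s$. The claim follows with $b_q=\frac1{4\kappa}\log(\sqrt q/C_1)$. ■

## 4 Approximating the distribution of terminal values

Let $\phi$ be a real Schwartz function on $\mathbb R^d$ whose Fourier transform equals $1$ for $|\zeta|\le1$ and vanishes for $|\zeta|\ge2$. Put

$$\phi_\rho=\rho^{-d}\phi(\cdot/\rho),\qquad \psi_\rho=\phi_\rho-\phi_{2\rho}.$$

The Fourier transform of $\psi_\rho$ is supported in $1/2\le\rho|\zeta|\le2$. For a measure $\mu$, the convolution $\mu*\phi_\rho$ is its density at resolution $\rho$, and $\mu*\psi_\rho$ is the change between two successive resolutions.

**Theorem 5** *For every $A>0$ there are an even integer $q$ and $\rho_0>0$ with the following property. Let $\nu$ be admissible and independent of $\xi$, and let $\mu^\xi$ be its image under $G(\cdot,\xi)$. Then*

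$$\mathbb E_\xi\,\|\mu^\xi*\psi_\rho\|_\infty^q\le\rho^A\qquad\text{for }e^{-\kappa N}\le\rho\le\rho_0. \tag{13}$$

**Proof.** We first bound the $q$-th moment at a fixed point $z$.

*Step 1: Localization.* Put $r=\Delta^{3dq}$. Let $\eta\in\mathbb R^D$ have independent entries with a fixed smooth density supported in $[-1,1]$. We add $r\eta$ to the $D$ coefficients of degree at most $K$.

If these coefficients of $\xi^0$ are uniform on $[-1-r,1+r]$, then those of $\xi^0+r\eta$ have density $(2+2r)^{-D}$ on $[-1,1]^D$. Also, $(1+r)^D\le2$ for large $s$. Since $q$ is even, the integrand is nonnegative, and we obtain

$$\mathbb E_\xi\big(\mu^\xi*\psi_\rho(z)\big)^q\le2\sup_{\xi^0}\int T(w^1,\dots,w^q)\,d\nu^{\otimes q}, \tag{14}$$

where the entries of $\xi^0$ range over $[-2,2]$ and

$$T=\mathbb E_\eta\prod_{a=1}^q\psi_\rho\big(z-G(w^a,\xi^0+r\eta)\big).$$

Fix $\xi^0$. The forcing in (3) is a bounded linear function of $\xi\in\ell^\infty$. By the variational equations, each derivative of $G(w,\cdot)$ is therefore bounded on bounded subsets of $\ell^\infty$, uniformly in $w$ and $N$. In particular, gradients change by $O(r)$ as $\eta$ varies.

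*Step 2: Nonresonant tuples.* By Fourier inversion,

$$|T|\le C\rho^{-dq}\sup_{1/2\le|\zeta_a|\le2}\big|\mathbb E_\eta\,e^{\mathrm i(r^2/\rho)\Psi(\eta)}\big|,\qquad
\Psi(\eta)=r^{-2}\sum_a\zeta_a\cdot G(w^a,\xi^0+r\eta).$$

Suppose that the tuple is not resonant. By (9), the gradient of $\sum_a\zeta_a\cdot G(w^a,\cdot)$ at $\xi^0$ has an entry of size at least $\Delta/\sqrt D$. The corresponding partial derivative of $\Psi$ has absolute value at least $\Delta/(2r\sqrt D)\ge1$ on the whole cube $[-1,1]^D$. Each higher derivative of $\Psi$ is bounded.

Integrating by parts $B$ times in this coordinate bounds the expectation by $C_B(\rho/r^2)^B$. Since $r=\rho^{o(1)}$, nonresonant tuples contribute less than any fixed power of $\rho$ to (14).

*Step 3: A bound for arbitrary tuples.* Let $L_a$ be the $D\times d$ matrix whose columns are the gradients of the components of $G(w^a,\cdot)$ at $\xi^0$. Let $V_a$ be the span of the columns of $L_1,\dots,L_{a-1}$. Call the index $a$ *dependent* if $\operatorname{dist}(L_a\zeta,V_a)\le\Delta$ for some unit vector $\zeta$.

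Apply Lemma 4(a) successively, and sum over the possible positions of the dependent indices. This gives

$$\nu^{\otimes q}\{\text{exactly }k\text{ indices are dependent}\}\le\rho^{k\gamma/\kappa-o(1)}. \tag{15}$$

We claim that every such tuple satisfies

$$|T|\le\rho^{-dk-o(1)}. \tag{16}$$

Each of the $k$ dependent factors of $T$ is at most $C\rho^{-d}$. This settles the case $k=q$.

Otherwise, collect the $d'=d(q-k)$ columns that belong to the other indices. Each has distance at least $\Delta$ from the span of the preceding columns. Their Gram determinant is thus at least $\Delta^{2d'}$. By the Cauchy–Binet formula, some $d'\times d'$ minor has absolute value at least $\Delta^{d'}D^{-d'/2}$. The corresponding submatrix has bounded norm, so its least singular value is at least $2\Delta^{2dq}$ for large $s$. On the cube, this submatrix changes by at most $Cr\le\Delta^{2dq}$.

Fix all entries of $\eta$ except the $d'$ selected ones. The map from the selected entries to the $q-k$ outputs $G(w^a,\xi^0+r\eta)$ is then injective. Its Jacobian determinant has absolute value at least $(r\Delta^{2dq})^{d'}=\rho^{o(1)}$. Since $\|\psi_\rho\|_{L^1}$ does not depend on $\rho$, a change of variables proves (16).

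*Step 4: Resonant tuples.* Put $\vartheta=d\kappa/\gamma<1$. We combine (15), (16), and Lemma 4(b) with the inequality $\min\{X,Y\}\le X^\vartheta Y^{1-\vartheta}$. The resonant tuples contribute at most

$$\sum_{k=0}^q\rho^{-dk-o(1)}\min\{\rho^{k\gamma/\kappa},\rho^{b_q}\}\le\rho^{(1-\vartheta)b_q-o(1)}.$$

Choose $q$ with $(1-\vartheta)b_q>A+d+1$. Then (14) is at most $\rho^{A+d+1}$ for small $\rho$, uniformly in $z$.

All measures $\mu^\xi$ are supported in one ball. Outside a larger ball we have $|\mu^\xi*\psi_\rho(z)|\le C_B\rho^B|z|^{-B}$ for every $B$. Integration over $z$ therefore gives

$$\mathbb E_\xi\|\mu^\xi*\psi_\rho\|_{L^q}^q\le C\rho^{A+d+1}.$$

Finally, Bernstein's inequality states that $\|h\|_\infty^q\le C\rho^{-d}\|h\|_{L^q}^q$ if the Fourier transform of $h$ is supported in $|\zeta|\le2/\rho$. This yields (13). ■

## 5 Approximating terminal values by randomized rounding

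We can now show that the count in Theorem 1 is attained.

**Theorem 6** *For almost every $\xi$ the following holds. Let $\alpha$ be any regular relaxed control, let $U$ be a neighborhood of $\alpha$, and let $0<d\kappa<\gamma<H(\alpha)$. Then there is a ball $B$ centered at $G(\alpha)$ such that, for all large $N$,*

$$M_N(U,z,\kappa)\ge e^{(\gamma-d\kappa)N}\qquad\text{for every }z\in B. \tag{17}$$

**Proof.** *Step 1: Rounding schemes.* A *scheme* consists of positive rational numbers $\underline\alpha,\tau,\kappa',\gamma'$ with $\tau\le\tau_0$ and $d\kappa'<\gamma'$, and of step functions $\bar\alpha,\beta^1,\dots,\beta^d$ with rational values and jump points. We require that the $\beta^k$ vanish on $[1-4\tau,1]$. We also require that, for every $\theta\in[-1,1]^d$,

$$\alpha^\theta=\bar\alpha+\sum_{k=1}^d\theta_k\beta^k$$

is a relaxed control with components at least $\underline\alpha$ and with $H(\alpha^\theta)>\gamma'+4\tau\log m$. There are countably many schemes, and their definition does not involve $\xi$.

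Given a scheme, draw $\theta$ uniformly. Then draw the letters independently, with

$$\mathbb P(w_l=i\mid\theta)=\frac1{|I_l|}\int_{I_l}\alpha_i^\theta\,dt. \tag{18}$$

Discard the outcome if its probability given $\theta$ exceeds $e^{-\gamma'N}$, or if its control $\omega$ satisfies $\|\omega-\alpha^\theta\|_*>5\tau$. Let $\nu_N$ be the subprobability measure of the retained words.

Let $t^*$ be the first grid point not below $1-4\tau$. For large $N$, all blocks in $[0,t^*]$ are single intervals. Doob's inequality gives

$$\mathbb E\max_{t\le t^*}\Big|\int_0^t(\omega-\alpha^\theta)\Big|^2\le\frac CN. \tag{19}$$

Given $\theta$, the negative logarithm of the probability of the outcome is a sum of at most $N$ independent bounded terms. By concavity of the entropy, its mean is at least $N(H(\alpha^\theta)-4\tau\log m)$. This exceeds $\gamma'N$ by a fixed multiple of $N$, uniformly in $\theta$. Chebyshev's inequality and (19) show that the outcome is discarded with probability $O(1/N)$.

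*Step 2: The exceptional null set.* Let $\mu_N^\xi$ be the image of $\nu_N$ under $G(\cdot,\xi)$. The measure $\nu_N$ is an average of measures that are admissible for $\underline\alpha,\gamma'$. By Jensen's inequality, (13) holds for $\mu_N^\xi$, with $\kappa'$ in place of $\kappa$. We take $A=4d+9$.

Let $\epsilon_N$ and $\delta_N$ be the numbers $e^{-\kappa'N}$ and $N^{-1/(2d+4)}$, each rounded up to an integer power of $2$. By Markov's inequality, with probability $1-O(N^{-2})$ we have

$$\|\mu_N^\xi*\psi_\rho\|_\infty\le\rho^{1/q}\qquad\text{for all powers }\rho\text{ of }2\text{ in }[\epsilon_N,\delta_N).$$

Sum over these $\rho$ and apply the Borel–Cantelli lemma. For almost every $\xi$,

$$\|\mu_N^\xi*\phi_{\epsilon_N}-\mu_N^\xi*\phi_{\delta_N}\|_\infty\longrightarrow0. \tag{20}$$

From now on, fix $\xi$ such that (20) holds for every scheme.

*Step 3: Choice of the scheme.* Let $\alpha,U,\kappa,\gamma$ be given. Choose rational numbers $\kappa'>\kappa$ and $\gamma'<H(\alpha)$ with

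$$\gamma'-d\kappa'>\gamma-d\kappa,$$

and a rational $\underline\alpha>0$ with $\alpha_i\ge3\underline\alpha$ for all $i$.

The map $G$ extends smoothly to $L^1([0,1],\mathbb R^m)$. By regularity and density, there are rational step functions $\beta^1,\dots,\beta^d$ for which the vectors $DG(\alpha)\beta^k$ form a basis. They can be chosen to have component sum zero and to vanish near $t=1$. We scale them down until, for all $\theta\in[-1,1]^d$, the following hold:

- The components of $\sum_k\theta_k\beta^k$ have absolute value at most $\underline\alpha$.
- The control $\alpha+\sum_k\theta_k\beta^k$ lies in the interior of $U$ and has entropy above $\gamma'$.

After further scaling, the inverse function theorem provides a ball $B$ centered at $G(\alpha)$ with the following property. For every $\alpha'\in\mathcal A$ sufficiently close to $\alpha$ in $L^1$, the map

$$\theta\longmapsto G\Big(\alpha'+\sum_k\theta_k\beta^k\Big) \tag{21}$$

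is a diffeomorphism of the cube onto a set that contains the concentric ball $2B$. The first two derivatives of (21) and of its inverse are uniformly bounded. For uniform $\theta$, the value (21) thus has a density on $2B$ that is uniformly Lipschitz and at least some $c_1>0$.

Finally, choose a rational step control $\bar\alpha$, close to $\alpha$ in $L^1$, with components at least $2\underline\alpha$. Choose $\tau$ small. We obtain a scheme for which all retained controls lie in $U$. Moreover, every relaxed control that equals $\bar\alpha$ on $[0,1-4\tau]$ may be used as $\alpha'$ in (21).

*Step 4: Positivity.* In the experiment (18), without discarding, replace the control on $[0,t^*]$ by $\alpha^\theta$. The letters after $t^*$ are independent of $\theta$. Given these letters, the new output has the form (21). Its law $\tilde\mu_N$ therefore has a uniformly Lipschitz density of at least $c_1$ on $2B$. Since $\int\phi=1$,

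$$\tilde\mu_N*\phi_{\delta_N}\ge c_1-O(\delta_N)\qquad\text{on }B.$$

By (2), (19), and the bound on the discarded mass,

$$\|(\mu_N^\xi-\tilde\mu_N)*\phi_{\delta_N}\|_\infty\le C\delta_N^{-d-1}N^{-1/2}\longrightarrow0.$$

Together with (20), this shows that $\mu_N^\xi*\phi_{\epsilon_N}\ge c_1/2$ on $B$ for large $N$.

Because $\kappa'>\kappa$ and $\phi$ decays rapidly, $\phi_{\epsilon_N}(y)$ tends to zero uniformly on $|y|>e^{-\kappa N}$. Also $|\phi_{\epsilon_N}|\le C\epsilon_N^{-d}$. Hence, for some $c_2>0$ and all large $N$,

$$\nu_N\{w:|G(w)-z|\le e^{-\kappa N}\}\ge c_2\,e^{-d\kappa'N}\qquad\text{for every }z\in B. \tag{22}$$

Every retained word lies in $U$ and has mass at most $e^{-\gamma'N}$. Thus $M_N(U,z,\kappa)\ge c_2e^{(\gamma'-d\kappa')N}$, which implies (17). ■

**Remark 7** *Put $\epsilon=e^{-\kappa N}$. By (22), repeating the rounding (18) with a suitable scheme finds a control with error at most $\epsilon$ after an expected number of $O(\epsilon^{-d\kappa'/\kappa})$ simulations. The ratio $\kappa'/\kappa$ may be taken arbitrarily close to $1$. This effort is polynomial in $1/\epsilon$ but exponential in $N$. The gain over Sum Up Rounding lies in the number of intervals, and hence in the number of switches and the time between them.*

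## 6 Connection to reachable sets and to the optimization problem

We first take $g(x)=x$, so that $d=n$. The reachable sets are

$$X=\{x_\alpha(1):\alpha\in\mathcal A\},\qquad Y_N=\{x_\omega(1):\omega\in\Omega_N\}.$$

For $z\in X$ put

$$S(z)=\sup\{H(\alpha):x_\alpha(1)=z\}.$$

Let $S^\circ(z)$ be the same supremum over regular controls, with value $0$ if there is none. Theorem 1 involves $S$, whereas Theorem 6 involves $S^\circ$. The next lemma closes this gap.

**Lemma 8** *For almost every $\xi$, the set $X$ has nonempty interior, and $S(z)=S^\circ(z)>0$ for almost every $z\in X$.*

**Proof.** Consider the vector fields $F_i=\partial_t+f_i^\xi$ on time and state space. We call them bracket generating at a point if they and their iterated Lie brackets span $\mathbb R^{1+n}$ there. Let $B(P,\varrho)$ be the set of points reached from $P$ in time less than $\varrho$ with velocities $\sum_ia_iF_i$, where $\sum_i|a_i|\le1$. We use three classical facts on the open set where the fields are bracket generating.

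1. The balls $B(P,\varrho)$ are open. They satisfy $|B(P,2\varrho)|\le C|B(P,\varrho)|$ for small $\varrho$, locally uniformly in $P$ [14].
2. At each $P$ there are local coordinates and linear dilations, depending on $\varrho$, under which the fields $\varrho F_i$ converge in $C^\infty_{\rm loc}$ as $\varrho\to0$. The limit fields are bracket generating everywhere, and the dilated balls $B(P,6\varrho)$ remain bounded [2].
3. From any point, a bracket generating family admits a composition of $n+1$ forward flows, of arbitrarily small total duration, whose end point has full rank with respect to the durations [12].

*Step 1: The bracket condition.* Fix a point $(t,x)$, and condition on all coefficients except $\xi_{2,0},\dots,\xi_{2,n-1}$. The derivatives of orders $0,\dots,n-1$ of the second forcing term at time $t$ then have a joint density.

At $(t,x)$, the bracket $\operatorname{ad}_{F_1}^k(F_2-F_1)$ equals the $k$-th of these derivatives plus a function of the lower ones. These $n$ brackets therefore have a joint density, and almost surely span the state space. By Fubini's theorem, for almost every $\xi$ the fields are bracket generating at $(0,x_0)$, and at $(1,z)$ for all $z$ in an open set $O$ of full measure. Fix such a $\xi$.

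Put $\bar F=\frac1m\sum_iF_i$ and $\tilde F_i=(F_i+\bar F)/2$. The $\tilde F_i$ have the same span as the $F_i$, and they correspond to controls with positive components.

Suppose that a control with components bounded away from zero contains a full-rank composition of flows of the $\tilde F_i$. Varying the durations with their sum fixed gives rank $n$. Derivatives with respect to switching times lie in the range of $DG$ on directions with component sum zero, so this control is regular. Applying fact 3 at $(0,x_0)$ shows that $X$ has interior points.

*Step 2: A density theorem at the final time.* Let

$$\Sigma(z,\varrho)=\{y:(1,y)\in B((1,z),\varrho)\}.$$

The flow of $\bar F$ advances time at unit rate and changes volumes by bounded factors. Transport along this flow gives

$$C^{-1}\varrho\,|\Sigma(z,\varrho/2)|\le|B((1,z),\varrho)|\le C\varrho\,|\Sigma(z,2\varrho)|. \tag{23}$$

By fact 1, Lebesgue measure is locally doubling on $O$ for the metric balls $\Sigma(z,\varrho)$. Lebesgue's density theorem therefore holds for these balls.

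*Step 3: Regular terminal states have positive upper density.* For rational $\gamma$, let $W_\gamma$ be the set of terminal states of regular controls with entropy above $\gamma$. It is open by the inverse function theorem, since $H$ is continuous in $L^1$. Let $z=x_\alpha(1)\in O$ with $H(\alpha)>\gamma$, and put $P=(1,z)$.

For small $\varrho$, mix $\alpha$ with the constant control $(1/m,\dots,1/m)$. Give the latter a positive weight, at most $\varrho$, that is so small that the new trajectory passes at time $1-\varrho$ through a point $P_\varrho\in B(P,2\varrho)$.

By fact 2, the dilated points $P_\varrho$ converge along a sequence $\varrho\to0$. At the limit point, apply fact 3 to the limits of the fields $\varrho\tilde F_i$, with total duration below $1$. The corresponding compositions for positive $\varrho$ converge in $C^1$. On a fixed neighborhood of the durations they thus have full rank, and the volumes of their images are bounded below.

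Undoing the dilation, we obtain a set of volume at least $C^{-1}|B(P,6\varrho)|$. Its points have times in $(1-\varrho,1)$ and are reached from $P_\varrho$ by full-rank compositions.

Continue from these points along $\bar F$ up to time $1$. The resulting controls are regular, and their entropy exceeds $\gamma$ for small $\varrho$. Their terminal states lie in $\Sigma(z,3\varrho)$. By (23), along our sequence,

$$|W_\gamma\cap\Sigma(z,3\varrho)|\ge\frac{|B(P,6\varrho)|}{C'\varrho}\ge\frac{|\Sigma(z,3\varrho)|}{C''}.$$

So $z$ is not a density point of the complement of $W_\gamma$. By Step 2, almost every $z\in X$ with $S(z)>\gamma$ lies in $W_\gamma$.

Now let $\gamma$ range over all rationals, including negative ones. Almost every $z\in X$ is then reached by a regular control and satisfies $S^\circ(z)=S(z)$. A regular control has positive entropy. ■

**Theorem 9** *For almost every $\xi$ the following statements hold.*

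*(a) For almost every $z\in X$,*

$$\lim_{N\to\infty}-\frac1N\log\operatorname{dist}(z,Y_N)=\frac{S(z)}n>0.$$

*(b) For almost every $z\in X$ and all $0<\kappa<S(z)/n$,*

$$\lim_{N\to\infty}\frac1N\log M_N(\mathcal A,z,\kappa)=S(z)-n\kappa.$$

*(c) Let $Z\subset X$ be compact with positive measure. Every limit point of*

$$-\frac nN\log\ \max_{z\in Z}\operatorname{dist}(z,Y_N)$$

*lies between $\inf_ZS^\circ$ and $\operatorname{ess\,inf}_ZS^\circ$. These bounds agree if $Z$ is the closure of its interior and $S^\circ$ is continuous on $Z$.*

*Moreover, for every $\xi$, including $\xi=0$, the upper limit in (a) is at most $S(z)/n$ for almost every $z\in X$.*

**Proof.** Let $z$ be as in Theorem 1, and let $\gamma>S(z)$ and $\kappa>0$. The controls that reach $z$ form a compact set. Cover it by finitely many open neighborhoods satisfying (5). By (2) and compactness, all controls outside these neighborhoods end at a distance from $z$ that is bounded below. Hence, for large $N$,

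$$M_N(\mathcal A,z,\kappa)\le Ce^{(\gamma-n\kappa)N}.$$

This gives the upper bounds in (a) and (b) for every $\xi$.

Theorem 6 gives the lower bounds with $S^\circ$ in place of $S$. Lemma 8 then completes (a) and (b).

For (c), let $0<n\kappa<\inf_ZS^\circ$. Finitely many of the balls from Theorem 6 cover $Z$. Thus all points of $Z$ are within $e^{-\kappa N}$ of $Y_N$ for large $N$. This proves the lower bound, which is trivial if $\inf_ZS^\circ=0$. The upper bound follows from (a) and Lemma 8. ■

We return to general $g$ and to problem (1). Since $\Omega_N$ is finite, the terminal equality needs a tolerance. Define

$$
\begin{aligned}
V_N(\kappa)&=\inf\{\Phi(x_\omega(1)):\ \omega\in\Omega_N,\ |G(\omega)-z|\le e^{-\kappa N},\ c(x_\omega)\ge0\},\\
V(\kappa)&=\inf\{\Phi(x_\alpha(1)):\ \alpha\in\mathcal A,\ G(\alpha)=z,\ c(x_\alpha)\ge0,\ H(\alpha)\ge d\kappa\},\\
V^\circ(\kappa)&=\inf\{\Phi(x_\alpha(1)):\ \alpha\text{ regular},\ G(\alpha)=z,\ c(x_\alpha)>0,\ H(\alpha)>d\kappa\}.
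\end{aligned}
$$

The path constraints are imposed on all of $[0,1]$, and $\inf\emptyset=\infty$.

**Corollary 10** *For almost every $\xi$, almost every $z\in\mathbb R^d$, and all $\kappa>0$,*

$$V(\kappa)\le\liminf_{N\to\infty}V_N(\kappa)\le\limsup_{N\to\infty}V_N(\kappa)\le V^\circ(\kappa).$$

*For almost every $\xi$, the last inequality holds for every $z$.*

**Proof.** Suppose that the lower limit is finite. Take minimizers $\omega_N$ along a subsequence that attains it and converges to some $\alpha\in\mathcal A$. By (2), the objective values converge to $\Phi(x_\alpha(1))$, and we have $G(\alpha)=z$ and $c(x_\alpha)\ge0$. Theorem 1 forces $H(\alpha)\ge d\kappa$. This proves the first inequality.

Now let $\alpha$ be feasible for $V^\circ(\kappa)$, and let $\epsilon>0$. By (2), all controls in a small neighborhood $U$ of $\alpha$ satisfy the path constraints and have objective value at most $\Phi(x_\alpha(1))+\epsilon$. By Theorem 6, for all large $N$ some control in $\Omega_N\cap U$ meets the terminal tolerance. ■

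## 7 Example

For systems $f_i=A(t)x+b_i(t)$ the exponent can be computed by a finite-dimensional convex minimization. This class is preserved by (3). Variation of constants gives

$$x_\alpha(1)=\bar x+\int_0^1\sum_i\alpha_i(t)h_i(t)\,dt$$

with smooth functions $h_i$ that depend on $\xi$. For $z$ in the interior of $X$,

$$S(z)=\min_{p\in\mathbb R^n}\Big\{\int_0^1\log\sum_ie^{p\cdot h_i(t)}\,dt-p\cdot(z-\bar x)\Big\}. \tag{24}$$

Indeed, Jensen's inequality shows that the expression in braces is at least $H(\alpha)$ for every $\alpha$ that reaches $z$. It is coercive in $p$ because $z$ is an interior point. At a minimizer, the control with $\alpha_i$ proportional to $e^{p\cdot h_i}$ reaches $z$ and gives equality.

This control is regular. Thus $S=S^\circ$ on the interior of $X$, where this function is concave and hence continuous. For almost every $\xi$, Theorem 9(c) therefore gives the exact worst-case exponent on every closed ball in the interior of $X$.

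Suppose in addition that $g$ is affine, that $c$ is concave, and that $V^\circ(\kappa)<\infty$. Convex combinations with a control feasible for $V^\circ(\kappa)$ show that $V(\kappa)=V^\circ(\kappa)$. In this case Corollary 10 identifies the limit of the integer optimal values.

The simplest instance is $\dot x=v\in\{0,1\}$ with $x_0=0$. For $\xi=0$ we have $Y_N=\{0,1/N,\dots,1\}$, so exceptional systems do exist. For any $\sigma>0$ and almost every $\xi$, however, the error is exponentially small in the interior of $X$. For $0<z<1$, the exponent (24) tends to

$$-z\log z-(1-z)\log(1-z)$$

as $\sigma\to0$. For small $\sigma$, gaps of order $1/N$ remain next to the end points of $X$. The linear estimate in [18] for the Hausdorff distance of the entire sets therefore remains sharp in order.

## 8 Conclusions

We determined the exponential rate of the terminal integer approximation error on equidistant grids, for almost every forcing (3) of an arbitrary smooth system.

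First, at almost every reachable target, the exponent is the supremum of the entropies of the relaxed controls that reach it, divided by the state dimension. The same entropy gives the growth rate of the number of integer controls within a prescribed tolerance.

Second, the approximation is uniform near the target of every regular relaxed control. It can be achieved with trajectories arbitrarily close to the relaxed one, so strict path constraints are preserved.

Third, a tolerance $e^{-\kappa N}$ in $d$ terminal equations corresponds to the additional constraint $H(\alpha)\ge d\kappa$ in the relaxation, in the sense of Corollary 10.

The proofs give no test of whether a particular system is exceptional. They also do not cover almost every autonomous system, or almost every member of a family with finitely many parameters.
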